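# Multicommodity Flow Models: Nearly Optimal Formulations for Every Two-Way Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triples representation of multicommodity flow yields much smaller models than the node-arc representation. We determine, network by network, how much further any linear program can go. Let $K$ be the sum, over all ordered pairs of nodes, of the maximum number of internally disjoint paths joining the pair. We give an exact formulation of all-pairs multicommodity flow with at most $3K$ inequalities by restricting the triples to minimum node separators. We then prove that on every connected $n$-node network of two-way links, every formulation needs $\Omega(K/\log^4 n)$ inequalities. The lower bound holds even for relaxations that may exceed capacities by an arbitrary finite factor. For exact formulations, both bounds also hold on undirected networks. On the network of the backhaul profit maximization problem, the triples representation is optimal up to a constant factor. The main step is a theorem showing that large average connectivity forces a graph minor with many two-edge paths.

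## 1. Introduction

Routing and network design models commonly contain a block of constraints stating that the accepted demands can be carried by the selected capacities. This block often accounts for most of the model. Dong et al. (2020) obtained large speedups for the *backhaul profit maximization problem* (BPMP) by rewriting it with the triples variables of Dong et al. (2015), and proposed applying the same idea to other logistics problems. Their work raises a basic question: on a given network, how small can this block be?

On a network with $n$ nodes and $m$ links, the triples formulation has size $O(nm)$, as does the node-arc formulation aggregated by origin. Nguyen et al. (2017) obtain the same bound for the closely related metric polyhedra. The only general lower bound we know of is the $\Omega(n^2)$ that follows from dimension.

Lower bounds on formulation size go back to Yannakakis (1991). Pelleriti and Pokutta (2026) recently proved a near-cubic bound for the spanning tree polytope of the complete graph. Bounds that survive arbitrarily poor approximation are related to the monotone linear programs of Oliveira and Pudlák (2019) and to the work of Hrubeš (2020). We seek a bound of this robust kind that is nearly attained on each individual network.

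We show that the answer is governed by pairwise node connectivity. The upper bound refines the triples formulation. For the lower bound, we show that a model needs a number of inequalities proportional to the number of two-arc paths in any minor of the network. We then show that some minor has enough of these paths. Earlier results find large complete bipartite minors (Böhme et al. 2009) or many disjoint connected dominating sets (Censor-Hillel et al. 2017) in highly connected graphs. Our theorem assumes only large *average* connectivity, a parameter studied by Beineke et al. (2002).

Section 2 defines the problem and states the main result. Section 3 presents the formulation, and Sections 4 and 5 prove the lower bound. Section 6 compares model sizes, and Section 7 concludes. Undirected networks are treated in the Appendix.

## 2. The Formulation-Size Problem

### 2.1. Formal Problem Definition

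A *network* is a digraph $D=(\mathcal N,\mathcal A)$ with $n\ge2$ nodes and no loops or parallel arcs. The *two-way network* of a simple graph $G$ has two opposite arcs for each edge of $G$. Paths are simple, and logarithms are to base 2.

Let $\mathcal R$ be the set of pairs $(i,j)$, $i\ne j$, for which $D$ has an $i$–$j$ path. Let $\kappa(i,j)$ be the maximum number of internally node-disjoint $i$–$j$ paths, counting the arc $(i,j)$ if it is present. Define
$$K=\sum_{(i,j)\in\mathcal R}\kappa(i,j).$$
For the two-way network of $G$ we write $K(G)$. In that case $\kappa$ is the usual local connectivity in $G$.

Let $c\in\mathbb R^{\mathcal A}$ be a vector of capacities and $w\in\mathbb R^{\mathcal R}$ a vector of demands. The pair $(c,w)$ is *routable* if there are path flows $f_P\ge0$ with
$$\sum_{P\text{ from }i\text{ to }j}f_P=w_{ij}\quad\forall (i,j)\in\mathcal R,\qquad\quad \sum_{P\ni a}f_P\le c_a\quad\forall a\in\mathcal A .$$
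Both $c$ and $w$ are variables. In the BPMP, for example, $c$ is determined by the vehicle's route and $w$ by the accepted requests. We write $\chi^P$ for the arc incidence vector of a path $P$ and $e_{ij}$ for a unit vector.

A *model* is a finite system of linear equations and weak inequalities in $c$, $w$, and any number of continuous auxiliary variables. The coefficients are arbitrary reals. Its *size* is the number of inequalities, including variable bounds. For a system in standard form, this is the number of variables.

Let $\Pi$ be the projection of the solution set onto $(c,w)$. The model is *exact* if $\Pi$ is the set of routable pairs. It is *sound* if it meets two much weaker conditions:

- **(S1)** $\Pi$ contains the origin, and it contains $(\chi^P,e_{ij})$ for every $(i,j)\in\mathcal R$ and every $i$–$j$ path $P$.
- **(S2)** Every $(c,w)\in\Pi$ is nonnegative, and if $w_{ij}>0$, then some $i$–$j$ path has positive capacity on all its arcs.

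Exact models are sound. So is any relaxation that admits every routable pair and admits $(c,w)$ only when $(\alpha c,w)$ is routable. Here $\alpha$ may be any finite positive number, depending on the network in any way.

### 2.2. Main Result

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that the following statements hold for every connected graph $G$ with $n\ge2$ nodes.*

*(a) The two-way network of $G$ has an exact model of size at most $3K(G)$, computable in polynomial time.*

*(b) Every sound model of this network has size at least $\gamma K(G)/\log^4 n$.*

### 2.3. Two Properties of Sound Models

Throughout, a model of size $r$ has inequalities $g_1(v)\ge0,\dots,g_r(v)\ge0$. The $g_\ell$ are affine functions of the vector $v$ of all variables. For a sound model, we fix a solution $v^0$ projecting to the origin. For each $i$–$j$ path $P$, we also fix a solution $v^P$ projecting to $(\chi^P,e_{ij})$.

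**Lemma 1.** *Every sound model has size $r\ge|\mathcal R|$.*

*Proof.* Choose one path $P_{ij}$ for each pair in $\mathcal R$. If $r<|\mathcal R|$, there is a nonzero $\lambda$ such that moving in the direction $z=\sum\lambda_{ij}(v^{P_{ij}}-v^0)$ changes no $g_\ell$. Then $v^0+tz$ is a solution for every real $t$. Its demand vector is $t\lambda$, which has a negative entry for some $t$. This contradicts (S2). ∎

**Lemma 2.** *A sound model of $D$ yields a sound model of the same size for any network obtained by deleting arcs. A sound model of the two-way network of $G$ yields one of the same size for the two-way network of any simple minor $H$ of $G$.*

*Proof.* To delete an arc $a$, add the equation $c_a=0$. Regard all capacities and demands that are no longer needed as auxiliary variables.

For a minor, represent the nodes of $H$ by disjoint rooted trees in $G$. For each edge of $H$, select one edge of $G$ joining the corresponding trees. Set to zero the capacities on all edges that are neither tree edges nor selected edges. Retain the capacities on selected edges and the demands between roots that are connected in $H$. Regard all other variables as auxiliary.

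A path of $H$ extends through the trees to a path between roots, which gives (S1). A positive-capacity path between roots maps to a positive-capacity walk in $H$, which gives (S2). ∎

## 3. Separator Triples Formulation

### 3.1. Diverting Flow Through Separators

In the enhanced formulation of Dong et al. (2020), the variable $u_{ij}^k$ replaces flow from $i$ to $j$ by flow from $i$ to $k$ followed by flow from $k$ to $j$. Node $k$ need not be adjacent to $i$. We use this freedom to choose $k$ from a smallest separator, as is familiar in shortest-path computations.

For example, take the two-way network of the triangles $\{1,2,3\}$ and $\{3,4,5\}$. Classifying flow from 1 to 5 by its first arc requires two variables, $u_{15}^2$ and $u_{15}^3$. All of this flow passes through node 3, however, so $u_{15}^3$ suffices. One unit on the path $1\to2\to3\to4\to5$ is represented by $u_{15}^3=u_{13}^2=u_{35}^4=1$.

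### 3.2. The Formulation and Its Validity

For each $(i,j)\in\mathcal R$, choose a smallest set $X_{ij}\subseteq\mathcal N\setminus\{i,j\}$ meeting every $i$–$j$ path with at least two arcs. Each $X_{ij}$ can be found by a maximum-flow computation. By minimality, every $k\in X_{ij}$ lies on an $i$–$j$ path, so $(i,k)$ and $(k,j)$ belong to $\mathcal R$.

Extend arc vectors by zeros to $\mathcal R$. The *separator triples formulation* is
$$w+\sum_{(i,j)\in\mathcal R}\ \sum_{k\in X_{ij}}u_{ij}^k\,(e_{ik}+e_{kj}-e_{ij})\ \le\ c,\qquad u,w,c\ge0. \tag{1}$$

**Theorem 2.** *For every network, (1) is an exact model of size $K+2|\mathcal R|\le3K$.*

*Proof.* By Menger's theorem, $|X_{ij}|$ equals $\kappa(i,j)-1$ if $(i,j)\in\mathcal A$, and $\kappa(i,j)$ otherwise. There are therefore $K-|\mathcal A|$ triples variables. Adding the $|\mathcal R|$ main constraints and the $|\mathcal R|+|\mathcal A|$ bounds on $w$ and $c$ gives the stated size.

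Write $Tu$ for the double sum in (1). We claim that each $i$–$j$ path $P$ has a vector $u(P)\ge0$ with $e_{ij}+Tu(P)=\chi^P$. For a single arc, take $u(P)=0$. A longer path contains some $k\in X_{ij}$, which splits it into shorter paths $P'$ and $P''$. By induction, we may take $u(P')+u(P'')$ plus one unit of $u_{ij}^k$. Hence, if $f$ routes $(c,w)$, then $u=\sum_Pf_Pu(P)$ satisfies (1).

Conversely, let $(c,w,u)$ satisfy (1). Take any arc lengths $\rho\ge0$, and let $d_{ij}$ be the resulting shortest-path distances. Multiplying row $(i,j)$ by $d_{ij}$ and summing gives
$$\sum d_{ij}w_{ij}+\sum(d_{ik}+d_{kj}-d_{ij})u_{ij}^k\ \le\ \sum_{a\in\mathcal A}d_ac_a\ \le\ \sum_{a\in\mathcal A}\rho_ac_a .$$
The second sum is nonnegative by the triangle inequality, as in the profit bound of Dong et al. (2020). Thus $\sum d_{ij}w_{ij}\le\sum\rho_ac_a$ for all $\rho\ge0$. Since $w\ge0$, this is the Farkas condition for routability (Iri 1971, Onaga and Kakusho 1971). ∎

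This proves Theorem 1(a).

## 4. A Lower Bound from Two-Arc Paths

Let $\pi(D)$ be the number of paths with exactly two arcs. For the two-way network of $G$, this number is
$$\pi(G)=\sum_{s}\deg(s)(\deg(s)-1).$$
The next theorem is a linear programming analogue of the cubic monotone circuit bound for Boolean matrix multiplication (Paterson 1975). The proof shows that, in a model that is too small, a signed combination of solutions can cancel the capacity of an arc while retaining demand that needs it.

**Theorem 3.** *Every sound model of a network $D$ has size $r\ge\pi(D)/81$.*

*Proof.* Assign the nodes independently and uniformly to three layers $\mathcal N_1,\mathcal N_2,\mathcal N_3$. Keep only the arcs from $\mathcal N_1$ to $\mathcal N_2$ and from $\mathcal N_2$ to $\mathcal N_3$. For some assignment, the set $\mathcal P$ of surviving two-arc paths has $|\mathcal P|\ge\pi(D)/27$. By Lemma 2, we may work in this layered network.

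Write $ikj$ for the path $i\to k\to j$. For $ikj\in\mathcal P$, let $C(ikj)$ consist of the arc $(i,k)$ and all arcs $(k',j)$ with $k'\ne k$. This set meets every $i$–$j$ path.

Say that inequality $\ell$ is *charged* to the arc $(i,k)$ if there are paths $ikj,ikj'\in\mathcal P$ with $j\ne j'$ such that

- $g_\ell(v^{ikj'})>0$, and
- $g_\ell(v^P)=0$ for every $P\in\mathcal P$ that avoids $C(ikj)$.

*Claim 1. No inequality is charged to three distinct arcs.*

Suppose $\ell$ is charged to $a_1,a_2,a_3$, with witnesses $j_s\ne j'_s$ for $s=1,2,3$. Let $P_s$ be the path that starts with $a_s$ and ends at $j'_s$. Then $g_\ell(v^{P_s})>0$. For $t\ne s$, the path $P_s$ must therefore meet the set $C$ defined by $a_t$ and $j_t$. It does not use $a_t$, so it ends at $j_t$. Hence $j'_s=j_t$ whenever $s\ne t$. This gives $j'_1=j_2=j'_3=j_1$, a contradiction.

*Claim 2. If an arc $(i,k)$ begins $\beta$ paths of $\mathcal P$, then at least $\beta-1$ inequalities are charged to it.*

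Otherwise, the system
$$\sum_{j'}\lambda_{j'}=0,\qquad \sum_{j'}\lambda_{j'}\,g_\ell(v^{ikj'})=0\quad\text{for all }\ell\text{ charged to }(i,k)$$
has $\beta$ unknowns and at most $\beta-1$ equations. Take a nonzero solution, and choose $j$ with $\lambda_j>0$. Let $\bar v$ be the average of $v^0$ and all $v^P$ for which $P\in\mathcal P$ avoids $C(ikj)$. For small $\varepsilon>0$, set
$$v=\bar v+\varepsilon\sum_{j'}\lambda_{j'}v^{ikj'} .$$
The coefficients $\lambda_{j'}$ sum to zero. Thus $v$ satisfies the equations of the model, and
$$g_\ell(v)=g_\ell(\bar v)+\varepsilon\sum_{j'}\lambda_{j'}g_\ell(v^{ikj'}).$$
We check the inequalities in three cases.

1. If $g_\ell(\bar v)>0$, then $g_\ell(v)>0$ for small $\varepsilon$.
2. If $\ell$ is charged to $(i,k)$, then $g_\ell(v)=g_\ell(\bar v)\ge0$.
3. Otherwise, $g_\ell$ vanishes at every point in the average defining $\bar v$. Since $\ell$ is not charged, $g_\ell(v^{ikj'})=0$ for all $j'\ne j$. Hence $g_\ell(v)=\varepsilon\lambda_jg_\ell(v^{ikj})\ge0$.

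So $v$ is a solution. It has $w_{ij}\ge\varepsilon\lambda_j>0$. It also has $c_{ik}=\varepsilon\sum\lambda_{j'}=0$, and $c_{k'j}=0$ for all $k'\ne k$. Every arc of $C(ikj)$ thus has zero capacity, contradicting (S2). This proves Claim 2.

Together, the claims give $2r\ge|\mathcal P|-|\mathcal A|$. Lemma 1, applied to the original network, gives $r\ge|\mathcal R|\ge|\mathcal A|$. Hence $3r\ge|\mathcal P|\ge\pi(D)/27$. ∎

## 5. From Connectivity to Two-Arc Paths

Theorem 3 alone can be far from $K$. A $d$-regular, $d$-connected graph has $\pi\le nd^2$ but $K=n(n-1)d$. Lemma 2 allows us to pass to a minor first. Let $\pi^*(G)$ be the maximum of $\pi(H)$ over all simple minors $H$ of $G$.

**Theorem 4.** *Every graph $G$ with $n\ge2$ nodes satisfies*
$$K(G)\le O(\log^4 n)\cdot\big(n^2+\pi^*(G)\big).$$

The difficulty is that well-connected pairs may be spread over many overlapping regions, and their paths may pass through nodes of low degree. Section 5.2 makes the regions disjoint. Section 5.3 turns each region into a highly connected minor.

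### 5.1. Known Results Used in the Proof

Call a node set $B$ *$k$-inseparable* in $G$ if $|B|>k$ and, for every node set $X$ with $|X|<k$, the set $B\setminus X$ lies in one component of $G-X$. A graph is $k$-connected when its whole node set is $k$-inseparable. We use three published theorems.

**(M)** (Mader 1972.) A graph of average degree at least $4h$ has an $h$-connected subgraph.

**(HO)** (Hind and Oellermann 1996; see Chekuri and Korula 2009, Theorem 1.3.) Consider a graph with a set of pairwise nonadjacent *terminals*. Suppose no set of fewer than $h$ nonterminals separates two terminals. For any edge joining two nonterminals, either deleting it or contracting it preserves this property.

**(C)** (Censor-Hillel et al. 2017.) An $h$-connected graph on $\nu$ nodes has $\Omega(h/\log^2\nu)$ disjoint connected dominating sets. Such a set induces a connected subgraph and contains a neighbor of every node outside it.

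### 5.2. Splitting the Network into Disjoint Regions

We repeatedly split the graph along small separators. Following the lighter side of a separator is an idea used by Chekuri and Korula (2009, Lemma 3.3). Here the allowed separator size depends on the size of the region, and the separator is kept on the heavier side.

**Lemma 3.** *Let $k\ge1$ and $b\ge\max\{k,16\}$ be integers. Let $Y$ be a nonempty node set in which every $s\in Y$ has at least $b$ partners $t\in Y\setminus\{s\}$ with $\kappa(s,t)\ge k$. Then there are disjoint node sets $V_i$, integers $h_i\ge1$, and sets $B_i\subseteq V_i$ such that $B_i$ is $h_i$-inseparable in $G[V_i]$ and*
$$\sum_ih_i|B_i|^2\ge\frac{kb|Y|}{256}.$$

*Proof.* We maintain a partition of $\mathcal N$, a set $Z$ of marked nodes, and a set $O(V)\subseteq Z$ for each part $V$. Initially there is one part, and $Z=O(\mathcal N)=\emptyset$.

The *active* nodes of a part $V$ are $B(V)=(V\cap Y)\setminus Z$. Put $y(V)=|B(V)|$. Call $V$ *large* if $y(V)\ge b/8$, and in that case define
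$$h(V)=\frac{kb}{128\,y(V)}\le\frac{k}{16}.$$

Suppose a large part $V$ contains a set $X$ with $|X|<h(V)$ such that $B(V)\setminus X$ meets two components of $G[V]-X$. We then perform the following split.

1. Divide $V\setminus X$ into sets $V'$ and $V''$ with no edges between them, each containing an active node. Name them so that $V'$ has no more active nodes than $V''$.
2. Replace $V$ by the two parts $V'$ and $V''\cup X$, and add $X$ to $Z$.
3. Set $O(V')=O(V)\cup X$ and $O(V''\cup X)=O(V)$.

Repeat while a split is possible. Every part retains an active node, so the process ends, say with $p$ parts. Each split preserves the following property:
$$\text{every neighbor of a node in }V\setminus Z\text{ lies in }V\cup O(V). \tag{2}$$

*Size of the boundaries.* Fix a final part $V$. List the splits that contributed to $O(V)$ from latest to earliest. Let $y_1,y_2,\dots$ be the active counts of the parts being split. Then $y_1\ge b/8$. Also $y_{t+1}\ge2y_t$, because $V$ descends from the lighter side of each of these splits. Therefore
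$$|O(V)|\le\frac{k}{16}\Big(1+\frac12+\frac14+\cdots\Big)=\frac k8 .$$
Moreover, $|Z|\le pk/16$, so at least $p/2$ final parts satisfy $|V\cap Z|\le k/8$.

*Number of parts.* Take a final part with $|V\cap Z|\le k/8$. The set $S=O(V)\cup(V\cap Z)$ has at most $k/4$ nodes. Let $s$ be an active node of $V$, and let $t\notin S$ be a partner of $s$. If $t$ were outside $V\setminus Z$, then by (2) every $s$–$t$ path would have an interior node in $S$. This is impossible because $\kappa(s,t)\ge k$. Hence $t$ is active in $V$, and
$$y(V)\ge b-k/4\ge 3b/4.$$
At least $p/2$ parts satisfy this bound, so $pb\le8|Y|/3$.

*The large parts.* The number of nodes of $Y$ that are marked, or active in a part that is not large, is at most
$$\frac{pk}{16}+\frac{pb}{8}\le\frac{3pb}{16}\le\frac{|Y|}{2}.$$
Let the $V_i$ be the large final parts, and put $B_i=B(V_i)$ and $h_i=\lceil h(V_i)\rceil$. Then $\sum_i|B_i|\ge|Y|/2$.

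Since $|B_i|\ge2$ and $h(V_i)\le b/16\le|B_i|/2$, we have $h_i<|B_i|$. No further split is possible, so $B_i$ is $h_i$-inseparable in $G[V_i]$. Finally,
$$\sum_ih_i|B_i|^2\ge\frac{kb}{128}\sum_i|B_i|\ge\frac{kb|Y|}{256}.\qquad∎$$

### 5.3. Finding a Highly Connected Minor

The minor in the next lemma may have connectivity below $k$. If so, it has enough additional nodes to compensate.

**Lemma 4.** *Let $k\ge1$, and let $B$ be $k$-inseparable in $G$. Then, for some $h\ge1$, $G$ has an $h$-connected minor on $\nu$ nodes with $h\nu^2\ge k|B|^2/784$.*

*Proof.* Every $s\in B$ has degree at least $k$. Otherwise, deleting its neighbors would separate it from another node of $B$. Let each node of $B$ choose $k$ incident edges, and let $F$ be the graph formed by the chosen edges. Then $F$ has at least $k|B|/2$ edges. Each subgraph of $F$ has at most $k$ times as many edges as nodes.

*Choice of $h$.* Let $h^*$ be the largest power of two not exceeding $k$. For $h=1,2,4,\dots,h^*$, let $F_h$ be the union of all $h$-connected subgraphs of $F$. Let $\nu_h$ be its number of nodes. These graphs are nested, and $F_1=F$.

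For $h<h^*$, the edges of $F_h$ outside $F_{2h}$ contain no $2h$-connected subgraph. By (M), there are at most $4h\nu_h$ of them. The graph $F_{h^*}$ has at most $k\nu_{h^*}\le4h^*\nu_{h^*}$ edges. With $\mu=\max_hh\nu_h^2$, we obtain
$$\frac{k|B|}{2}\le\sum_h4h\nu_h\le4\sqrt\mu\sum_h\sqrt h\le14\sqrt{k\mu}.$$
Thus $\mu\ge k|B|^2/784$. Fix an $h$ attaining $\mu$, and let $W$ be the node set of $F_h$. It remains to find an $h$-connected minor with node set $W$.

*Construction of the minor.* Every $h$-connected subgraph $L$ of $F$ contains at least $h$ nodes of $B$. Indeed, either all its nodes are in $B$, or it has a node outside $B$. Such a node has at least $h$ neighbors in $L$, all of them in $B$.

For each such $L$, add to $G$ a new terminal adjacent to all nodes of $L$. Let $X$ be a set of fewer than $h$ original nodes. Each $L-X$ contains a node of $B\setminus X$. Since $h\le k$, all these nodes lie in one component of $G-X$. So $X$ separates no two terminals, and (HO) applies.

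As long as some edge is incident with a nonterminal outside $W$, delete or contract that edge as (HO) permits. If a contracted edge has an end in $W$, the merged node takes that end's name. Discard loops and duplicate edges. Nodes outside $W$ never become adjacent to terminals, so every edge processed does join two nonterminals. No two nodes of $W$ are merged, and no edge of $F_h$ is lost.

At the end, the nonterminals outside $W$ are isolated. Delete them to obtain $H^+$, and let $H=H^+[W]$. Then $H$ is a minor of $G$ containing $F_h$.

Let $X\subseteq W$ with $|X|<h$. The terminals lie in one component of $H^+-X$, and every node of $W$ is adjacent to a terminal. Hence $H^+-X$ is connected. A passage through the terminal of $L$ can be replaced by a path in the connected graph $L-X$. Thus $H-X$ is connected. Since $|W|>h$, the graph $H$ is $h$-connected. ∎

**Lemma 5.** *If $H$ is $h$-connected and has $\nu$ nodes, then $h\nu^2\le O(\log^2\nu)\,(\nu^2+\pi^*(H))$.*

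*Proof.* Let $q$ be the maximum number of disjoint connected dominating sets in $H$. By (C), it suffices to prove $q\nu^2\le24(\nu^2+\pi^*(H))$. This is immediate for $q\le3$, so assume $\nu\ge q\ge4$.

The $\lfloor q/2\rfloor$ smallest sets cover at most $\nu/2$ nodes. Contract each of them to a single node. Each new node is adjacent to all the uncontracted nodes. Hence
$$\pi^*(H)\ge\Big\lfloor\frac q2\Big\rfloor\,\frac\nu2\Big(\frac\nu2-1\Big)\ge\frac{q\nu^2}{24}.\qquad∎$$

### 5.4. Proofs of Theorems 4 and 1

*Proof of Theorem 4.* Put $M=n^2+\pi^*(G)$. Let $\Gamma_k$ be the graph on $\mathcal N$ in which $s$ and $t$ are adjacent when $\kappa(s,t)\ge k$. Then $K(G)=2\sum_{k\ge1}|E(\Gamma_k)|$.

For $b\ge1$, let $Y_{k,b}$ be the union of all node sets that induce minimum degree at least $b$ in $\Gamma_k$. If nonempty, this union also induces minimum degree at least $b$.

Delete the nodes of $\Gamma_k$ one at a time, always choosing one of minimum degree. A node that has degree $d$ when deleted belongs to $Y_{k,1},\dots,Y_{k,d}$. The degrees at deletion sum to $|E(\Gamma_k)|$, so
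$$K(G)\le2\sum_{k=1}^n\sum_{b=1}^n|Y_{k,b}|. \tag{3}$$

Every node of $Y_{k,b}$ has degree at least $k$ in $G$. The terms with $b\le k+14$ therefore sum to at most
$$\sum_s\sum_{k=1}^{\deg(s)}(k+14)=\frac{\pi(G)}2+15\sum_s\deg(s)\le15M .$$

Now let $b\ge k+15$, and suppose $Y_{k,b}\neq\emptyset$. Apply Lemma 3 to $Y_{k,b}$, and then apply Lemma 4 inside each $G[V_i]$. We obtain $h'_i$-connected minors $H_i$ of the graphs $G[V_i]$, with $\nu_i$ nodes, such that
$$kb|Y_{k,b}|\le256\cdot784\sum_ih'_i\nu_i^2.$$
The sets $V_i$ are disjoint. Hence $\sum_i\nu_i^2\le n^2$. Also, a disjoint union of minors of the $H_i$ is a minor of $G$, so $\sum_i\pi^*(H_i)\le\pi^*(G)$. Lemma 5 now gives
$$|Y_{k,b}|\le\frac{O(\log^2n)\,M}{kb}.$$
Since $\sum_{k,b\le n}1/(kb)=O(\log^2n)$, the theorem follows from (3). ∎

*Proof of Theorem 1(b).* Let a sound model have size $r$. As $G$ is connected, Lemma 1 gives $r\ge n(n-1)\ge n^2/2$. Lemma 2 and Theorem 3 give $r\ge\pi^*(G)/81$. Thus $n^2+\pi^*(G)\le83r$, and Theorem 4 gives $K(G)=O(r\log^4n)$. ∎

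## 6. Comparison of Model Sizes

For several families, the bounds agree up to a constant factor. Table 1 summarizes the comparison.

| Network | Node-arc, aggregated by origin | Separator triples | Every sound model |
|---|---|---|---|
| BPMP network | $\Theta(n^3)$ | $\Theta(n^3)$ | $\Omega(n^3)$ |
| Worst connected two-way network with $m$ links | $\Theta(nm)$ | $\Theta(nm)$ | $\Omega(nm)$ |
| Chain of $\sqrt n$ cliques of order $\sqrt n$ | $\Theta(n^{5/2})$ | $\Theta(n^2)$ | $\Omega(n^2)$ |
| Any connected two-way network | $\Theta(nm)$ | $\Theta(K)$ | $\Omega(K/\log^4n)$ |

*Table 1. Comparison of model sizes.*

The BPMP network has the arcs $(i,j)$ with $i<n$, $j>1$, and $i\ne j$. On it, (1) is the flow block of the enhanced triples formulation, with the arc-flow variables eliminated. Its two-arc paths correspond exactly to the $n^3-7n^2+17n-14$ triples of Dong et al. (2020). By Theorem 3, every sound model has at least $1/81$ times that many inequalities.

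For the second row, $\kappa(s,t)\le\deg(s)$ gives $K\le2m(n-1)$. Conversely, for $n\ge3$ and $n-1\le m\le\binom n2$, some graph with $m$ edges has at least $\max\{1,\lfloor m/n\rfloor\}$ nodes adjacent to all others. This graph has $\pi=\Omega(nm)$, and Theorem 3 applies.

In the third row, consecutive cliques are joined by a single edge. Pairs in different cliques have $\kappa=1$, and pairs in the same clique have $\kappa<\sqrt n$. Thus $K\le2n^2$, although $m=\Theta(n^{3/2})$.

## 7. Conclusions and Directions for Future Work

On every connected two-way network, the triples representation restricted to minimum separators is within a factor $O(\log^4n)$ of the smallest linear model of all-pairs multicommodity flow. Giving up accuracy cannot save more than this factor, even if the model is required only to keep the ends of each positive demand connected.

These bounds concern the flow block, with capacities and demands as variables. They do not exclude smaller models that exploit integrality, fixed data, or side constraints such as the single route of the BPMP.

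Three questions remain open. We do not know whether the factor $\log^4n$ can be replaced by a constant. For networks with one-way arcs, Theorems 2 and 3 hold, but we do not know whether $K$ is always nearly optimal. It would also be useful to characterize the smallest model when only a prescribed set of pairs has demand.

## Appendix. Undirected Networks

In an undirected network, both directions of an edge share one capacity, and there is one demand for each connected unordered pair. This is the setting of Dong et al. (2015).

**Theorem 5.** *For every connected graph $G$ with $n\ge2$ nodes, the smallest exact model of undirected multicommodity flow has size between $\Omega(K(G)/\log^4n)$ and $3K(G)$.*

*Proof.* For the upper bound, use (1) on the two-way network. Add equations defining each undirected capacity and demand as the sum of its two directed versions.

For the lower bound, consider an exact model of size $r$. The proof of Lemma 1 gives $r\ge\binom n2$. The construction in Lemma 2 yields an exact model of size $r$ for any simple minor $H$, because the capacities of the tree edges may be as large as needed. By Theorem 4, it suffices to show $r\ge\pi(H)/27$.

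Choose three layers in $H$ as in the proof of Theorem 3. Let $\mathcal P$ be the set of paths $ikj$ with $i\in\mathcal N_1$, $k\in\mathcal N_2$, and $j\in\mathcal N_3$, so that $|\mathcal P|\ge\pi(H)/27$. We use the fooling-set method (see Fiorini et al. 2013). Order $\mathcal N_2$. For $P=ikj$, let
$$U_P=\{i,j\}\cup\{k'\in\mathcal N_2:k'<k\}.$$
Let $\sigma_P(v)$ be the capacity crossing the cut defined by $U_P$, minus the demand crossing it. This function is nonnegative on all solutions.

For $P'=i'k'j'\in\mathcal P$, we have $\sigma_P(v^{P'})>0$ exactly when the cut separates $k'$ from both $i'$ and $j'$. This happens in two cases:

- $i'=i$, $j'=j$, and $k'\ge k$;
- $i'\ne i$, $j'\ne j$, and $k'<k$.

Hence $\sigma_P(v^P)>0$. For $P\ne P'$, at least one of $\sigma_P(v^{P'})$ and $\sigma_{P'}(v^P)$ is zero.

By Farkas' lemma, $\sigma_P$ agrees on the solution set with a nonnegative combination of the $g_\ell$. There is no constant term because $\sigma_P(v^0)=0$. Choose an index $\ell(P)$ that has a positive coefficient in this combination and satisfies $g_{\ell(P)}(v^P)>0$. If $\ell(P)=\ell(P')$, then both $\sigma_P(v^{P'})$ and $\sigma_{P'}(v^P)$ are positive, so $P=P'$. Therefore $r\ge|\mathcal P|$. ∎
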